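# Quadratic perturbations of copulas and their worst-case mixing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives mixing rates for Markov chains generated by the perturbation $C_\theta=C+\theta(u-C)(v-C)$, $0<\theta\le1$, in terms of the diagonal section of $C$. The copula $C$ is assumed to satisfy $C(t,t)<t$ on $(0,1)$. It may be singular and need not generate a mixing chain. If both tail dependence coefficients are at most $\lambda<1$, then $\limsup n\beta_n$ is at most an absolute multiple of $\lambda/(\theta(1-\lambda)^3)$. Joint tail probabilities $O(t^k)$, $k>1$, at both corners give $\beta_n=O(n^{-k})$. The bound $t-C(t,t)\ge\kappa\min(t,1-t)^a$, with $\kappa>0$ and $a>1$, gives $\beta_n=O(n^{-1/(3a-2)})$. Each of these bounds is attained up to a constant factor. We also characterize the diagonal sections for which every copula has a geometrically ergodic perturbation.

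## 1 Introduction

A copula chosen for a time series is often adjusted by a small perturbation, so that it follows the data more closely. Limit theorems for the adjusted model then require its mixing coefficients, and usually their rate of decay. Three coefficients are used here (see Bradley (2005)). For $\sigma$-fields $\mathscr A$ and $\mathscr B$,
$$\alpha(\mathscr A,\mathscr B)=\sup_{A\in\mathscr A,\,B\in\mathscr B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,$$
$$\beta(\mathscr A,\mathscr B)=\mathbb E\sup_{B\in\mathscr B}|\mathbb P(B|\mathscr A)-\mathbb P(B)|,\qquad \rho(\mathscr A,\mathscr B)=\sup_{f\in L^2(\mathscr A),\,h\in L^2(\mathscr B)}\operatorname{corr}(f,h).$$
The perturbation that we study is
$$C_\theta(u,v)=C(u,v)+\theta\,(u-C(u,v))(v-C(u,v)),\qquad 0<\theta\le1. \tag{1.1}$$
It turns the independence copula into a Farlie–Gumbel–Morgenstern copula. It is related to the order statistics constructions of Dolati and Úbeda-Flores (2009) and was studied by Mesiar et al. (2015). Komorník et al. (2017) showed that it leaves the tail dependence coefficients unchanged.

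The closest work is Longla et al. (2021a). Those authors obtain exponential rates for the linear perturbation towards independence. For (1.1), they use a convex decomposition to pass absolute regularity from $C$ to $C_\theta$, without a rate. Longla et al. (2021b) continue that study for $\alpha$-mixing and $\rho$-mixing. Other known results assume a mixing component in a mixture (Longla and Peligrad (2012), Longla (2015)), impose conditions on a density (Beare (2010), Longla (2014)), or treat particular families (Chen et al. (2009), Beare (2012)).

We ask how fast the perturbation (1.1) makes a chain mix when $C$ itself may not mix at all. Our bounds use only the function $C(t,t)$, and we know of no earlier rates of this kind. Its size near $0$ and $1$ yields polynomial rates, which we show to be optimal. Its slope near these points decides whether an exponential rate is guaranteed.

Several general tools are borrowed: weak Poincaré inequalities (Röckner and Wang (2001), and Andrieu et al. (2022) in discrete time), Doeblin's coupling of two independent copies, and the Cauchy–Schwarz step of Cheeger's inequality (Lawler and Sokal (1988)). The main new ingredients are the two inequalities of Subsection 1.4 and the examples that match them. The polynomial rates come from the following elementary fact.

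**Proposition 1.0.1.** *Let $1\ge x_0\ge x_1\ge\dots\ge0$ and $c\ge1$. Consider the condition*
$$x_n\le(16R+c)(x_n-x_{n+1})+8s\quad\text{for all }n. \tag{1.2}$$

1. *If (1.2) holds for some $R,s\ge0$, then $x_n\le 8s+e^{-n/(16R+c)}$.*
2. *If $L,p>0$ and (1.2) holds with $R=Ls^{-p}$ for all small $s>0$, then $\limsup n^{1/p}x_n\le16(32L/p)^{1/p}$.*

Subsections 1.1 and 1.2 describe diagonal sections and the perturbation. Subsection 1.3 bounds mixing coefficients through variance inequalities, and Subsection 1.4 states such inequalities for $C_\theta$. Section 2 contains the main results and the examples. Section 3 compares the rates. All proofs are in Section 4.

### 1.1 Copulas, diagonals and Markov chains

A copula $C$ is the distribution function of a pair $(U,V)$ with uniform marginals on $[0,1]$. We write $\mu_C$ for the law of the pair and $|E|$ for the Lebesgue measure of a set $E$. The chain generated by $C$ is the stationary Markov chain $(X_n)$ with $(X_0,X_1)\sim\mu_C$ (Darsow et al. (1992)). Its transition operator $P$ is self-adjoint on $L^2[0,1]$ when $C$ is symmetric.

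We call
$$\Delta(t)=t-C(t,t)=\mathbb P(U\le t<V)=\mathbb P(V\le t<U)$$
the *gap* of $C$. It is nonnegative and 1-Lipschitz, and it vanishes at $0$ and $1$. In particular, $\Delta(t)\le\bar t:=\min(t,1-t)$.

Any function with these three properties is called a *gap function*. Each gap function is the gap of two symmetric copulas, the diagonal copula and the Bertino copula (Fredricks and Nelsen (1997, 2002)):
$$G(u,v)=\min\Big\{u,v,\frac{u+v-\Delta(u)-\Delta(v)}2\Big\},\qquad B(u,v)=\min(u,v)-\min_{u\wedge v\le t\le u\vee v}\Delta(t).$$
We need the known structure of $B$ in the following form, where $\delta_x$ is the unit mass at $x$.

**Proposition 1.1.1.** *With the sum taken over the component intervals $(u,v)$ of $\{\Delta>s\}$,*
$$\mu_B=\int_0^\infty\sum_{(u,v)}\big(\delta_{(u,v)}+\delta_{(v,u)}\big)\,ds+\int_0^1(1-|\Delta'(t)|)\,\delta_{(t,t)}\,dt.$$

### 1.2 The quadratic perturbation

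Let $(U_i,V_i)$, $i=1,2,3$, be independent with law $\mu_C$. Let $D_{ij}=\{(U_i-U_j)(V_i-V_j)<0\}$ be the event that two of these pairs are discordant, and put
$$d(u,v)=\mathbb P(D_{12}\mid U_1=u,V_1=v)=u+v-2C(u,v).$$
The order statistics construction can be read as follows: if two pairs are discordant, exchange their second coordinates with probability $\theta$.

**Proposition 1.2.1.** *Let $\gamma(\cdot)=\mathbb P((U_1,V_2)\in\cdot\,,\,D_{12})$. Then*
$$\mu_{C_\theta}=(1-\theta d)\,\mu_C+\theta\gamma. \tag{1.3}$$
*The measure $\gamma$ has a density bounded by $1$, and its mass is at least $2\Delta(t)^2$ for every $t$.*

If $\Delta(t)=0$ at some $t\in(0,1)$, then $C_\theta(t,t)=t$. The perturbed chain then never crosses $t$ and does not mix. We say that $C$ has a *positive gap* if $\Delta>0$ on $(0,1)$.

### 1.3 Mixing coefficients for copula-based Markov chains

For the chain generated by a copula $A$, let $\alpha_n(A)$, $\beta_n(A)$ and $\rho_n(A)$ be the coefficients between $\sigma(X_0)$ and $\sigma(X_n)$. By the Markov property, they equal the coefficients between the past and the future at lag $n$. We have
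$$\beta_n=\int_0^1\sup_E\big|P^n(u,E)-|E|\big|\,du,$$
and $\rho_n$ is the norm of $P^n$ on the functions of mean zero. Also $\alpha_n\le\min(\beta_n,\rho_n)$. The chain is *geometrically ergodic* if $\beta_n\to0$ exponentially fast. It is *$\rho$-mixing* if $\rho_n\to0$, and this convergence is then exponential.

For bounded Borel functions $f,h$ on $[0,1]$, put
$$\mathcal E_A(f,h)=\int(f(v)-h(u))^2\,d\mu_A(u,v),\qquad \mathcal E_A(f)=\mathcal E_A(f,f).$$
We say that $A$ satisfies the weak Poincaré inequality $\mathrm{WP}(R,s)$ if
$$\operatorname{Var}f\le R\,\mathcal E_A(f)+s\quad\text{for all Borel }f:[0,1]\to[0,1].$$
Here the variance is taken under Lebesgue measure. Write $J_\varepsilon=[\varepsilon,1-\varepsilon]$.

**Proposition 1.3.1.** *Let $A$ have a nonzero absolutely continuous part. Suppose that for every $b\in(0,1/4]$ there is $c_b<\infty$ such that*
$$\inf_{m\in\mathbb R}\int_{J_b}(f-m)^2\le c_b\,\mathcal E_A(f,h)\quad\text{for all bounded Borel }f,h. \tag{1.4}$$
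*Then the following hold, with a constant $c_A$ depending only on $A$.*

1. *$\mathrm{WP}(R,s)$ implies $\beta_{2n}(A)\le8s+e^{-n/(16R+c_A)}$.*
2. *If $L,p>0$ and $\mathrm{WP}(Ls^{-p},s)$ holds for all small $s>0$, then $\limsup n^{1/p}\beta_n(A)\le16(64L/p)^{1/p}$.*
3. *$\mathrm{WP}(R,0)$ implies geometric ergodicity and $\rho$-mixing.*

Reversibility is not assumed there. It is used only for the lower bounds, through a standard spectral estimate.

**Proposition 1.3.2.** *If $A$ is symmetric and $f:[0,1]\to[0,1]$ has positive variance, then*
$$\alpha_n(A)\ge\operatorname{Var}f-\frac n2\,\mathcal E_A(f),\qquad \alpha_{2n}(A)\ge\operatorname{corr}(f(X_0),f(X_1))^{2n}\operatorname{Var}f.$$

### 1.4 Perturbations of copulas and tail dependence

The two corners $S_\varepsilon=[0,\varepsilon)^2\cup(1-\varepsilon,1]^2$ have mass
$$q(\varepsilon)=\mu_C(S_\varepsilon)=2\varepsilon-\Delta(\varepsilon)-\Delta(1-\varepsilon).$$
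We also put
$$\lambda=\limsup_{\bar t\to0}\Big(1-\frac{\Delta(t)}{\bar t}\Big),\qquad I(\varepsilon)=\int_\varepsilon^{1-\varepsilon}\frac{\bar t}{\Delta(t)^3}\,dt.$$
When the tail dependence coefficients exist, $\lambda=\max(\lambda_L,\lambda_U)$. When $q(t)$ is of order $t^k$, the exponent $k$ is the smaller of the two tail orders of Hua and Joe (2011).

**Proposition 1.4.1.** *Let $C$ have a positive gap, and let $f$ be a bounded Borel function. There is $m_f\in[\inf f,\sup f]$ such that, for all bounded Borel $h$ and all $\varepsilon\in(0,1/4]$,*
$$\mathbb E\big[(f(V)-m_f)^2;\ (U,V)\notin S_\varepsilon\big]\le\frac{120}{\theta}\,I(\varepsilon)\,\mathcal E_{C_\theta}(f,h). \tag{1.5}$$
*In particular, $C_\theta$ satisfies (1.4) and $\mathrm{WP}(120I(\varepsilon)/\theta,\,q(\varepsilon))$.*

A lower bound on the slope of the gap gives a second inequality.

**Proposition 1.4.2.** *Let $C$ have a positive gap. Let $0<b\le1/8$ and let $w:(0,b]\to(0,1]$ be nondecreasing. Suppose that $\Delta'(t)\ge w(t)$ and $\Delta'(1-t)\le-w(t)$ for almost every $t\in(0,b)$. Then there is $c<\infty$ such that $C_\theta$ satisfies $\mathrm{WP}(c/w(\varepsilon)^2,\,2\varepsilon)$ for all $\varepsilon\in(0,b]$.*

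## 2 Perturbations of copulas and mixing rates

Throughout this section, $\theta\in(0,1]$.

### 2.1 On $\beta$-mixing

The first bound applies to any positive gap.

**Theorem 2.1.1.** *If $C$ has a positive gap, there is $c=c(C,\theta)$ such that, for all $n\ge1$ and $\varepsilon\in(0,1/4]$,*
$$\beta_{2n}(C_\theta)\le8q(\varepsilon)+\exp\Big(-\frac{n}{1920\,I(\varepsilon)/\theta+c}\Big).$$

The next theorem treats tail independence, partial tail dependence and perfect tail dependence.

**Theorem 2.1.2 (Rates).** *Let $C$ have a positive gap.*

1. *If $q(t)=O(t^k)$ as $t\to0$ for some $k>1$, then $\beta_n(C_\theta)=O(n^{-k})$.*
2. *If $\lambda<1$, then, with an absolute constant $K$,*
$$\limsup_{n\to\infty}n\,\beta_n(C_\theta)\le K\frac{\lambda}{\theta(1-\lambda)^3}.$$
3. *If $\Delta(t)\ge\kappa\,\bar t^{\,a}$ on $(0,1)$ for some $\kappa>0$ and $a>1$, then $\beta_n(C_\theta)=O(n^{-1/(3a-2)})$.*

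These bounds cannot be improved by more than a constant factor, even for reversible chains and for the smaller coefficient $\alpha_n$.

**Theorem 2.1.3 (Sharpness).** *In each of the following cases there is a symmetric copula $C$ with a positive gap that has the stated properties for all $\theta\in(0,1]$.*

1. *For any $k>1$: $q(t)\sim2t^k$ as $t\to0$, and $\liminf n^k\alpha_n(C_\theta)>0$.*
2. *For any $\lambda\in(0,1)$: $\lambda_L=\lambda_U=\lambda$ and, with an absolute constant $K'>0$,*
$$\liminf_{n\to\infty}n\,\alpha_n(C_\theta)\ge K'\frac{\lambda}{\theta(1-\lambda)^3}.$$
3. *For any $a>1$: $\Delta(t)\sim\bar t^{\,a}/4$ as $\bar t\to0$, and $\liminf n^{1/(3a-2)}\alpha_n(C_\theta)>0$.*

Two constructions provide these copulas.

**Example 2.1.4 (A set of fixed states).** Let $e_0(t)=t^k$ with $k>1$, or $e_0(t)=\lambda t$ with $0<\lambda<1$. For each sufficiently large $i$, choose a proper subinterval of $(\frac1{i+1},\frac1i)$ of length $e_0(\frac1i)-e_0(\frac1{i+1})$. Let $E$ be the union of these intervals and their reflections about $1/2$. Put $V=U$ if $U\in E$, and $V=1-U$ otherwise.

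The copula of $(U,V)$ is symmetric. For $t\le1/2$ it satisfies $\Delta(t)=\Delta(1-t)=t-e(t)>0$, where $e(t)=|E\cap[0,t]|$. Moreover, $e(t)\sim e_0(t)$ as $t\to0$.

**Example 2.1.5 (Two interlaced ordinal sums).** Let $a\ge1$ and $0<\kappa\le1/4$. Put
$$\varphi(t)=\kappa\,(t(1-t))^a,\qquad \Theta(t)=\int_{1/2}^t\frac{ds}{4\varphi(s)},\qquad \Delta_0=2\varphi\sin^2\Theta,\qquad \Delta_1=2\varphi\cos^2\Theta.$$
Since $|\varphi'|\le\kappa a4^{1-a}\le1/4$, both $\Delta_0$ and $\Delta_1$ are gap functions. Let $B_0$ and $B_1$ be their Bertino copulas.

Define $t_j$, $j\in\mathbb Z$, by $\Theta(t_j)=j\pi/2$. Cut each $[t_j,t_{j+1})$ into finitely many half-open pieces, so short that the piece containing $t$ has length at most $\bar t\varphi(t)$. Let $\psi_0$ map each piece onto its left half, and $\psi_1$ onto its right half, by increasing affine maps.

Choose $i\in\{0,1\}$ with a fair coin, draw $(U',V')$ from $B_i$, and put $(U,V)=(\psi_i(U'),\psi_i(V'))$. This pair has uniform marginals and a symmetric copula. We show in Subsection 4.7 that its gap satisfies
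$$|\Delta(t)-\varphi(t)|\le\bar t\,\varphi(t). \tag{2.1}$$

**Remark 2.1.6.** Theorems 2.1.1 and 2.1.2 also hold for $(1-\theta)C+\theta\,C\cdot(u+v-C)$, whose case $\theta=1$ is the Dolati–Úbeda-Flores copula discussed by Longla et al. (2021a). One replaces $\Delta(t)$ by $C(t,1-t)$ in the hypotheses and in the formulas for $q$, $\lambda$ and $I$.

### 2.2 On geometric ergodicity and $\rho$-mixing

By Theorem 2.1.3, tail dependence coefficients below $1$ do not guarantee an exponential rate. The diagonals that do guarantee it can be described exactly.

**Theorem 2.2.1.** *For a gap function $\Delta$, the following are equivalent.*

1. *$\Delta>0$ on $(0,1)$, and there are $b,\kappa>0$ such that $\Delta'\ge\kappa$ almost everywhere on $(0,b)$ and $\Delta'\le-\kappa$ almost everywhere on $(1-b,1)$.*
2. *For every copula $C$ with gap $\Delta$, the chain generated by $C_\theta$ is geometrically ergodic.*
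3. *For every copula $C$ with gap $\Delta$, the chain generated by $C_\theta$ is $\rho$-mixing.*
4. *For the Bertino copula $B$ with gap $\Delta$, $\alpha_n(B_\theta)\to0$ exponentially fast.*

Since $\Delta'(0)=1-\lambda_L$ and $\Delta'(1)=\lambda_U-1$, we obtain a simple sufficient condition.

**Corollary 2.2.2.** *Suppose that $C(t,t)<t$ on $(0,1)$, that $C(t,t)$ is continuously differentiable on $[0,b]$ and $[1-b,1]$ for some $b>0$, and that $\lambda_L,\lambda_U<1$. Then $C_\theta$ generates a geometrically ergodic and $\rho$-mixing chain.*

For instance, the corollary covers the deterministic rotation $V=U+x\pmod 1$, $0<x<1$, whose gap is $\min(t,1-t,x,1-x)$.

When the slope vanishes like a power, the exponent $3a-2$ of Theorem 2.1.2 is replaced by $2a-2$.

**Theorem 2.2.3.** *Let $a>1$, $\kappa>0$, and let $\Delta$ be a gap function that is positive on $(0,1)$. Suppose that $\Delta'(t)\ge\kappa t^{a-1}$ and $\Delta'(1-t)\le-\kappa t^{a-1}$ for almost every small $t>0$. Then every copula $C$ with gap $\Delta$ satisfies*
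$$\beta_n(C_\theta)=O(n^{-1/(2a-2)}).$$
*If moreover $\Delta(t)=O(t^a)$ as $t\to0$, the diagonal copula $G$ with gap $\Delta$ satisfies $\liminf n^{1/(2a-2)}\alpha_n(G_\theta)>0$.*

## 3 Comparison of the rates and final comments

For copulas with a positive gap, the results are summarized in the table below. The last two rows describe the gap near $0$, and the mirror condition is assumed near $1$.

| Information on the diagonal | Slowest possible decay of $\beta_n(C_\theta)$ |
|---|---|
| $q(t)\asymp t^k$, $k>1$ | $n^{-k}$ |
| $\lambda_L=\lambda_U=\lambda\in(0,1)$ | $\lambda/(\theta(1-\lambda)^3n)$, up to absolute constants |
| $\Delta(t)\asymp\bar t^{\,a}$, $a>1$ | $n^{-1/(3a-2)}$ |
| $\Delta'(t)\asymp t^{a-1}$, $a>1$ | $n^{-1/(2a-2)}$ |
| $\Delta'(t)\asymp1$ | exponential |

The cube has a heuristic explanation. In Example 2.1.5, the unperturbed chain stays forever in a cell whose length is of order $\Delta(t)$. An exchange with a neighbouring cell has probability of order $\theta\Delta(t)$ and moves the chain by about $\Delta(t)$. The perturbed chain therefore diffuses with a coefficient of order $\theta\Delta(t)^3$.

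Asymptotically equivalent gaps can have very different worst rates. The gap $t(1-t)/4$ forces geometric ergodicity. Example 2.1.5 with $a=1$ and $\kappa=1/4$ has an equivalent gap at both ends, and its rate is $1/n$.

In case 1 of Theorem 2.1.2, the series $\sum\alpha_n^{1-2/r}$ converges for $r>2k/(k-1)$. The central limit theorem of Ibragimov (1962) then applies to every function of the perturbed chain with a finite moment of such an order $r$, with a possibly degenerate limit.

The table gives worst cases, and an individual copula may mix much faster. We have not determined the worst rate for every prescribed diagonal, nor optimized the numerical constants.

## 4 Proofs

### 4.1 Proof of Proposition 1.0.1

With $M=16R+c\ge1$, condition (1.2) reads $x_{n+1}-8s\le(1-1/M)(x_n-8s)$. This gives part 1.

Under the assumption of part 2, part 1 shows that $x_n\to0$. We may assume that $x_n>0$ for all $n$. For large $n$, take $s=x_n/16$ in (1.2):
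$$x_n/2\le\big(16L(16/x_n)^p+c\big)(x_n-x_{n+1}).$$
By convexity of $x\mapsto x^{-p}$,
$$x_{n+1}^{-p}-x_n^{-p}\ge p\,x_n^{-p-1}(x_n-x_{n+1})\ge\frac{p}{32L\,16^p}-o(1).$$
Summing over $n$ gives part 2. ∎

### 4.2 Proof of Propositions 1.1.1 and 1.2.1

The area formula for Lipschitz functions states that, for Borel $f\ge0$,
$$\int f\,|\Delta'|\,dt=\int_0^\infty\sum_{t:\,\Delta(t)=s}f(t)\,ds.$$
It follows that almost every level $s>0$ is *regular*, meaning that $\{\Delta=s\}$ is finite and $\Delta$ has a nonzero derivative at each of its points. Each such point is an endpoint of exactly one component of $\{\Delta>s\}$. It is the left endpoint if $\Delta'>0$ there, and the right endpoint if $\Delta'<0$.

Hence the first measure in Proposition 1.1.1 has both marginals equal to $|\Delta'|\,dt$, and the sum of the two measures has uniform marginals. The sum is symmetric, and for $x\le y$ it gives mass $\min_{[x,y]}\Delta$ to $[0,x]\times(y,1]$. Its distribution function is therefore $B$.

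For Proposition 1.2.1, we have
$$\begin{aligned}&\mathbb P(U_1\le u,V_2\le v,D_{12})-\mathbb P(U_1\le u,V_1\le v,D_{12})\\&\quad=\mathbb P(U_1\le u,\ U_1<U_2,\ V_2\le v<V_1)-\mathbb P(U_2<U_1\le u,\ V_1\le v<V_2).\end{aligned}$$
Exchange the labels in the last term. The difference becomes
$$\mathbb P(U_1\le u<U_2,\ V_2\le v<V_1)=(u-C(u,v))(v-C(u,v)),$$
which proves (1.3). The pair $(U_1,V_2)$ is uniform on the square, so $\gamma$ has a density bounded by $1$. Finally, $D_{12}$ occurs whenever one pair lies in $\{u\le t<v\}$ and the other in $\{v\le t<u\}$. ∎

### 4.3 Proof of Propositions 1.3.1 and 1.3.2

Choose a Borel function $0\le g\le1$, not almost everywhere zero, with $\mu_A\ge g\,du\,dv$. After replacing $P(u,\cdot)$ by Lebesgue measure for $u$ in a null set, we have $P(u,dv)\ge g(u,v)\,dv$ for all $u$. For $x,y\in[0,1]^2$, put
$$\sigma(x,y)=\prod_{i,j=1}^2g(x_i,y_j),\qquad Q(x,dy)=P(x_1,dy_1)P(x_2,dy_2)-\sigma(x,y)\,dy.$$
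Then $0\le Q\le P\otimes P$. Norms and inner products below are those of $L^2([0,1]^2)$.

**Step 1: $Q$ controls the mixing coefficients.** For a bounded Borel function $\phi$ on $[0,1]$, let $\tilde\phi(y)=\phi(y_1)-\phi(y_2)$. Since $\sigma$ is symmetric in $y_1,y_2$, we have $Q\tilde\phi=\widetilde{P\phi}$, and hence $Q^n\tilde\phi=\widetilde{P^n\phi}$.

Taking $\phi=1_E$ gives $|P^n(x_1,E)-P^n(x_2,E)|\le Q^n1(x)$. Integrate in $x_2$, take the supremum over $E$, and integrate in $x_1$. This gives the first of the inequalities
$$\beta_n\le\langle1,Q^n1\rangle,\qquad \rho_n\le\|Q^n\|. \tag{4.1}$$
The second holds because $\|\tilde\phi\|^2=2\operatorname{Var}\phi$.

**Step 2: the quadratic form.** Let $f:[0,1]^2\to[0,1]$ be Borel, and put $\mathcal Q=2\langle f,f-Qf\rangle$. The measure $Q(x,dy)\,dx+\sigma\,dx\,dy$ has uniform marginals, so
$$\mathcal Q=\iint(f(x)-f(y))^2\,Q(x,dy)\,dx+\iint\big(f(x)^2+f(y)^2\big)\sigma(x,y)\,dx\,dy.$$
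Let
$$\sigma_0(y)=\int\sigma(x,y)\,dx=\Big(\int_0^1 g(u,y_1)g(u,y_2)\,du\Big)^2.$$
This function is at most $1$ and is not almost everywhere zero. Since $f\ge0$,
$$\mathcal Q\ge\iint(f(x)-f(y))^2\,d\mu_A(x_1,y_1)\,d\mu_A(x_2,y_2),\qquad \mathcal Q\ge\int f^2\sigma_0. \tag{4.2}$$

**Step 3: a central square.** Fix $b\le1/16$ so small that $J=J_b$ satisfies $\int_{J^2}\sigma_0>0$. Apply (1.4) to the functions $f(\cdot,y_2)$ and $f(\cdot,x_2)$, and integrate with respect to $\mu_A(dx_2,dy_2)$. By (4.2),
$$\int_0^1\inf_m\int_J(f(t,y_2)-m)^2\,dt\,dy_2\le c_b\mathcal Q.$$
The same holds with the coordinates exchanged.

The variance under a product measure is at most the sum of the expected conditional variances (the Efron–Stein inequality). Thus $\int_{J^2}(f-\bar f)^2\le2c_b\mathcal Q$, where $\bar f$ is the mean of $f$ on $J^2$. Also,
$$\bar f^{\,2}\int_{J^2}\sigma_0\le2\int f^2\sigma_0+2\int_{J^2}(f-\bar f)^2\le(2+4c_b)\mathcal Q.$$
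Hence $\int_{J^2}f^2\le c_0\mathcal Q$, with $c_0$ depending only on $A$.

**Step 4: the rest of the square.** Assume $\mathrm{WP}(R,s)$, and let $N(t)=(\int_0^1f(t,z)^2dz)^{1/2}\in[0,1]$. In $L^2(\mu_A(dx_2,dy_2))$, the functions $f(x_1,x_2)$ and $f(y_1,y_2)$ have norms $N(x_1)$ and $N(y_1)$. The triangle inequality and (4.2) therefore give $\mathcal E_A(N)\le\mathcal Q$. Consequently,
$$\int_{J^c\times[0,1]}f^2=\int_{J^c}N^2\le2\operatorname{Var}N+4b\Big(\int_0^1 N\Big)^2\le2R\mathcal Q+2s+4b\|f\|^2.$$
The same bound holds on $[0,1]\times J^c$. Add these two bounds to that of Step 3 and use $8b\le1/2$. With $c_A=\max(1,4c_0)$, we obtain
$$\|f\|^2\le(16R+c_A)\langle f,f-Qf\rangle+8s. \tag{4.3}$$

**Step 5: conclusion.** The functions $f_n=Q^n1$ satisfy $0\le f_{n+1}\le f_n\le1$. Hence
$$\langle f_n,f_n-Qf_n\rangle\le\langle f_n+f_{n+1},f_n-f_{n+1}\rangle=\|f_n\|^2-\|f_{n+1}\|^2.$$
By (4.3), the sequence $\|Q^n1\|^2$ satisfies (1.2). So does $\|Q^{*n}1\|^2$, because the adjoint $Q^*$ preserves positivity, satisfies $Q^*1\le1$, and has the same quadratic form. By (4.1),
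$$\beta_{2n+1}\le\beta_{2n}\le\|Q^n1\|\,\|Q^{*n}1\|.$$
Parts 1 and 2 now follow from Proposition 1.0.1.

If $s=0$, then (4.3) extends by homogeneity and density to all $f\ge0$ in $L^2$. For complex $f$, it gives
$$|\langle f,Qf\rangle|\le\langle|f|,Q|f|\rangle\le\big(1-(16R+c_A)^{-1}\big)\|f\|^2.$$
The spectral radius is at most the numerical radius, so $\|Q^n\|\to0$ exponentially fast. Part 3 follows from (4.1). This proves Proposition 1.3.1.

For Proposition 1.3.2, writing $f=\int_0^11_{\{f>z\}}dz$ shows that $\operatorname{Cov}(f(X_0),f(X_n))\le\alpha_n$. By the spectral theorem, this covariance equals $\int x^n\,d\nu(x)$ for a measure $\nu$ on $[-1,1]$ of mass $\operatorname{Var}f$. Moreover, $\int(1-x)\,d\nu=\mathcal E_A(f)/2$. The two claims follow from $1-x^n\le n(1-x)$ and from Jensen's inequality. ∎

### 4.4 Proof of Proposition 1.4.1

Write $F_i=f(V_i)$, $H_i=h(U_i)$ and $d_i=d(U_i,V_i)$, and put
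$$\mathcal D=\mathbb E[(F_1-F_2)^2;D_{12}].$$

**Step 1: $\theta\mathcal D\le12\,\mathcal E_{C_\theta}(f,h)$.** By (1.3), $\mathcal E_{C_\theta}(f,h)=\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=\mathbb E[(1-\theta d_1)(F_1-H_1)^2],\qquad \mathcal E_2=\theta\,\mathbb E[(F_2-H_1)^2;D_{12}].$$
If $d_1\le3/4$, then $\theta d_1\le3(1-\theta d_1)$. Comparing both $F_1$ and $F_2$ with $H_1$, we get
$$\theta\,\mathbb E[(F_1-F_2)^2;D_{12},\,d_1\le3/4]\le6\mathcal E_1+2\mathcal E_2.$$
The same bound holds on $\{d_2\le3/4\}$.

If $d_1,d_2>3/4$, the third pair is discordant with both others with conditional probability at least $1/2$. Comparing $F_1$ and $F_2$ with $H_3$, we get
$$\theta\,\mathbb E[(F_1-F_2)^2;\,d_1,d_2>3/4]\le2\theta\,\mathbb E[(F_1-F_2)^2;D_{13}\cap D_{23}]\le8\mathcal E_2.$$
The three bounds add up to $12(\mathcal E_1+\mathcal E_2)$.

**Step 2: averages over the pairs that cross a level.** Let $F=f(V)$. For $t\in(0,1)$, put
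$$r(t)=\mathbb E[F\mid U\le t<V],\qquad l(t)=\mathbb E[F\mid V\le t<U],\qquad m=\frac{r+l}2.$$
Let $Z_t=l(t)$ if $U\le V$, and $Z_t=r(t)$ if $U>V$. Put
$$\xi(u,v)=\mathbb E[(f(v)-F_2)^2;\ (u-U_2)(v-V_2)<0],$$
so that $\mathbb E\,\xi(U,V)=\mathcal D$.

If $u\le t\le v$, almost every pair with $V_2\le t<U_2$ is discordant with $(u,v)$. If $v\le t\le u$, the same is true of almost every pair with $U_2\le t<V_2$. Jensen's inequality gives
$$\Delta(t)(F-Z_t)^2\le\xi(U,V)\quad\text{for all }t\in[U\wedge V,\,U\vee V]. \tag{4.4}$$
Two pairs that cross $t$ in opposite directions are discordant. Thus $2\Delta(t)^2(r(t)-l(t))^2\le\mathcal D$, that is,
$$(Z_t-m(t))^2\le\frac{\mathcal D}{8\Delta(t)^2}. \tag{4.5}$$

**Step 3: the derivative of $m$.** For a bounded random variable $Y$,
$$\mathbb E[Y;U\le t<V]=\mathbb E[Y1_{U<V};U\le t]-\mathbb E[Y1_{U<V};V\le t].$$
Since the marginals are uniform, this is a Lipschitz function of $t$, and almost everywhere
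$$\frac{d}{dt}\mathbb E[Y;U\le t<V]=\mathbb E[Y1_{U<V}\mid U=t]-\mathbb E[Y1_{U<V}\mid V=t]. \tag{4.6}$$
The same holds with $U$ and $V$ exchanged. As $\Delta>0$, the functions $r$ and $l$ are locally Lipschitz on $(0,1)$.

Group the terms of the product rule as follows:
$$2\Delta m'=\big[(\Delta r)'-l\Delta'\big]+\big[(\Delta l)'-r\Delta'\big].$$
In the first bracket, use (4.6) with $Y=F$ and $Y=1$. In the second, use the exchanged formula. With $\epsilon_0=\operatorname{sgn}(V-U)$, we find
$$2\Delta(t)m'(t)=\mathbb E[\epsilon_0(F-Z_U)\mid U=t]-\mathbb E[\epsilon_0(F-Z_V)\mid V=t].$$
Square this identity, multiply by $\Delta(t)$ and integrate. By (4.4),
$$\int_0^1\Delta^3(m')^2\le\tfrac12\,\mathbb E[\Delta(U)(F-Z_U)^2]+\tfrac12\,\mathbb E[\Delta(V)(F-Z_V)^2]\le\mathcal D. \tag{4.7}$$

**Step 4: two estimates on the gap.** Write $J=J_\varepsilon$ and $I=I(\varepsilon)$. Let $T$ be the point of $J$ nearest to $V$. Its law is Lebesgue measure on $J$ plus an atom of mass $\varepsilon$ at each endpoint. Since $\Delta\le\bar t$, we have $\int_J\Delta^{-2}\le I$.

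Let $\Delta_*=\min_J\Delta\le1/4$. On one side of a minimizer, $J$ contains an interval of length $\Delta_*$. By the Lipschitz property,
$$I\ge\int_0^{\Delta_*}\frac{dx}{(\Delta_*+x)^2}=\frac1{2\Delta_*}.$$
Similarly,
$$\int_\varepsilon^{1/2}\frac{t\,dt}{\Delta(t)^3}\ge\varepsilon\int_0^{\Delta(\varepsilon)}\frac{dx}{(\Delta(\varepsilon)+x)^3}=\frac{3\varepsilon}{8\Delta(\varepsilon)^2},$$
and the mirror inequality holds at $1-\varepsilon$. Therefore
$$1/\Delta_*\le2I,\qquad \mathbb E\,\Delta(T)^{-2}\le I+\tfrac83I\le4I. \tag{4.8}$$

**Step 5: conclusion.** Take $m_f=m(1/2)$. If $(U,V)\notin S_\varepsilon$, then $T$ lies between $U$ and $V$. By (4.4), (4.5) and (4.8),
$$\mathbb E[(F-Z_T)^2;(U,V)\notin S_\varepsilon]\le2I\mathcal D,\qquad \mathbb E(Z_T-m(T))^2\le\tfrac12I\mathcal D.$$
By (4.7), the Cauchy–Schwarz inequality and Fubini's theorem,
$$\mathbb E(m(T)-m_f)^2\le\mathcal D\ \mathbb E\Big|\int_{1/2}^T\Delta^{-3}\Big|=I\mathcal D.$$
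Since $(\sqrt2+1/\sqrt2+1)^2<10$, Minkowski's inequality bounds the left side of (1.5) by $10I\mathcal D$. Step 1 now gives (1.5).

The event $\{V\in J_\varepsilon\}$ is disjoint from $\{(U,V)\in S_\varepsilon\}$, which gives (1.4). If $0\le f\le1$, the corners contribute at most $q(\varepsilon)$ to $\mathbb E(F-m_f)^2$, which gives the weak Poincaré inequality. ∎

### 4.5 Proof of Proposition 1.4.2

Let $f$ be bounded, and put
$$\mathcal E=\mathcal E_{C_\theta}(f),\qquad X=\int_0^bw^2f^2,\qquad Y=\int_b^{3b}f^2,\qquad \phi=wf^2\,1_{(0,b]}.$$
Formula (4.6), applied to the constant $1$, expresses $\Delta'$ as a difference of two conditional probabilities. Hence
$$X\le\int_0^1\phi\,\Delta'=\mathbb E[\phi(U)-\phi(V);\ U<V,\ U\le b]. \tag{4.9}$$
We split this expectation according to the size of $V$.

Suppose first that $V\le3b$. Since $w$ is nondecreasing and at most $1$,
$$\begin{aligned}\phi(U)-\phi(V)&\le w(U)\big(f(U)^2-f(V)^2\big)+f(V)^21_{b<V\le3b}\\&\le2w(U)|f(U)|\,|f(U)-f(V)|+f(V)^21_{b<V\le3b}.\end{aligned}$$
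On $[0,b]\times[0,3b]$ we have $d\le4b\le1/2$, so $\mu_C\le2\mu_{C_\theta}$ there by (1.3). This case therefore contributes at most
$$2\sqrt{2X\mathcal E}+Y\le X/2+4\mathcal E+Y.$$

The case $V>3b$ contributes at most $\mathbb E[f(U_1)^2;\Omega_1]$, where $\Omega_1=\{U_1\le b,\ V_1>3b\}$. The event $\Omega_2=\{U_2>b,\ b<V_2\le3b\}$ has probability at least $b$, and $\Omega_1\cap\Omega_2\subset D_{12}$. Integrate
$$f(U_1)^2\le2(f(U_1)-f(V_2))^2+2f(V_2)^2$$
over $\Omega_1\cap\Omega_2$. By independence and (1.3),
$$b\,\mathbb E[f(U_1)^2;\Omega_1]\le2\mathcal E/\theta+2Y.$$

Thus (4.9) gives $X\le c_1(\mathcal E+Y)$, with $c_1$ depending only on $b$ and $\theta$. The reflection $(u,v)\mapsto(1-u,1-v)$ preserves discordance and replaces $\Delta(t)$ by $\Delta(1-t)$. So the mirror estimate holds near $1$.

Now let $0\le f\le1$, and apply both estimates to $f-m_f$. Proposition 1.4.1 bounds $\int_{J_b}(f-m_f)^2$ by a constant multiple of $\mathcal E$. Therefore
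$$\int_{J_b}(f-m_f)^2+\int_{J_b^c}w(\bar t)^2(f(t)-m_f)^2\,dt\le c\,\mathcal E.$$
It follows that $\int_{J_\varepsilon}(f-m_f)^2\le c\,\mathcal E/w(\varepsilon)^2$. The complement of $J_\varepsilon$ contributes at most $2\varepsilon$. ∎

### 4.6 Proof of Theorems 2.1.1 and 2.1.2 and of Remark 2.1.6

By Propositions 1.2.1 and 1.4.1, the copula $C_\theta$ satisfies the assumptions of Proposition 1.3.1, together with $\mathrm{WP}(120I(\varepsilon)/\theta,q(\varepsilon))$. Part 1 of Proposition 1.3.1 gives Theorem 2.1.1. For Theorem 2.1.2 we use its part 2.

1. Here $\Delta(t)\sim\bar t$ at both ends, so $I(\varepsilon)=O(1/\varepsilon)$. Taking $s$ to be a suitable multiple of $\varepsilon^k$ gives $p=1/k$.
2. Let $\lambda<\lambda'<1$. For small $\varepsilon$, we have $q(\varepsilon)\le2\lambda'\varepsilon$ and $I(\varepsilon)\le2(1-\lambda')^{-3}/\varepsilon$. Taking $s=2\lambda'\varepsilon$ gives $p=1$ and $L=480\lambda'/(\theta(1-\lambda')^3)$. Letting $\lambda'\downarrow\lambda$ proves the claim with $K=1024\cdot480$.
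3. Here $q(\varepsilon)\le2\varepsilon$ and $I(\varepsilon)=O(\varepsilon^{2-3a})$. Taking $s=2\varepsilon$ gives $p=3a-2$.

For the remark, let $C'(u,v)=u-C(u,1-v)$ be the copula of $(U,1-V)$. Its gap is $C(t,1-t)$, and
$$u-(C')_\theta(u,1-v)=(1-\theta)C(u,v)+\theta\,C(u,v)\big(u+v-C(u,v)\big).$$
So the copula of the remark is obtained from $(C')_\theta$ by reflecting the second coordinate. Apply Proposition 1.4.1 to $C'$, with $f(1-\cdot)$ in place of $f$ and with $h$ unchanged. This gives (1.4) and the same weak Poincaré inequality for the reflected copula. The argument above then applies to it. ∎

### 4.7 Details for the examples and proof of Theorem 2.1.3

In both examples $C_\theta$ is symmetric, so Proposition 1.3.2 applies.

**Example 2.1.4.** Let $f=1_{E\cap[0,\varepsilon]}$. Then $f(U)=f(V)$ almost surely, and $d(U,V)\le2\varepsilon$ when $f(U)=1$. By (1.3),
$$\mathcal E_{C_\theta}(f)\le\theta\,\mathbb E[f(U_1)+f(V_2);D_{12}]\le4\theta\varepsilon\,e(\varepsilon).$$
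Hence $\alpha_n(C_\theta)\ge e(\varepsilon)(1-\varepsilon-2n\theta\varepsilon)$. With $\varepsilon=1/(4\theta n)$, this gives, for large $n$,
$$\alpha_n(C_\theta)\ge\tfrac14\,e\big(1/(4\theta n)\big).$$
The choice $e_0(t)=t^k$ proves part 1. The choice $e_0(t)=\lambda t$ gives $\liminf n\alpha_n\ge\lambda/(16\theta)$, which proves part 2 for $\lambda\le3/4$.

**Example 2.1.5.** The set $\{x:\psi_i(x)\le t\}$ is an interval whose right endpoint $t^{(i)}$ lies in the closure of the piece containing $t$. Thus
$$\Delta(t)=\tfrac12\big(\Delta_0(t^{(0)})+\Delta_1(t^{(1)})\big).$$
Since the $\Delta_i$ are 1-Lipschitz and $\Delta_0+\Delta_1=2\varphi$, this proves (2.1). In particular, the gap is positive and is equivalent to $\kappa\bar t^{\,a}$ at both ends.

For $t$ in the range of $\psi_i$, let $j(t)$ be the integer $j\equiv i\pmod2$ such that $t\in[t_j,t_{j+2})$. The set $\{t:j(t)=j\}$ has measure $p_j=(t_{j+2}-t_j)/2$.

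Since $\Delta_i(t_j)=0$ for $j\equiv i$, a pair drawn from $B_i$ almost surely crosses none of these points. Hence $j(U)=j(V)$ almost surely. Two pairs whose indices differ by at least $2$ lie in disjoint intervals and are concordant.

For small $\varepsilon$, put $z_j=(1-t_{j+3}/\varepsilon)_+$ and $f(t)=z_{j(t)}$. By (1.3) and the last two observations,
$$\mathcal E_{C_\theta}(f)\le2\theta\sum_jp_j\,p_{j+1}\,(z_j-z_{j+1})^2.$$
Only indices with $t_{j+3}<\varepsilon$ contribute. For $0<x<y\le\varepsilon$, we have $y-x\le4\kappa\varepsilon^a(\Theta(y)-\Theta(x))$. So, for these indices,
$$p_j,\ p_{j+1}\le2\pi\kappa\varepsilon^a,\qquad 0\le z_j-z_{j+1}\le2\pi\kappa\varepsilon^{a-1}.$$
Since $\sum_j(z_j-z_{j+1})=1$ and $16\pi^3<500$, we get
$$\mathcal E_{C_\theta}(f)\le500\,\theta\kappa^3\varepsilon^{3a-1}.$$

Next, $4\varphi(s)\le s$ gives $t_{j+1}\le e^{\pi/2}t_j<5t_j$. Hence $f(t)\ge(1-125t/\varepsilon)_+$. Also $f=0$ on $[\varepsilon,1)$, so $\operatorname{Var}f\ge\varepsilon/375-\varepsilon^2$. Proposition 1.3.2 yields
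$$\alpha_n(C_\theta)\ge\varepsilon\Big(\frac1{375}-\varepsilon-250\,n\theta\kappa^3\varepsilon^{3a-2}\Big).$$
Choose $\varepsilon=(2\cdot10^5\,n\theta\kappa^3)^{-1/(3a-2)}$. Then $\alpha_n(C_\theta)\ge\varepsilon/800$ for large $n$.

With $a=1$ and $\kappa=1-\lambda$, this proves part 2 for $\lambda\ge3/4$. With $a>1$ and $\kappa=1/4$, it proves part 3. ∎

### 4.8 Proof of Theorem 2.2.1

Assume statement 1. We may take $b\le1/8$. Apply Proposition 1.4.2 with $w\equiv\kappa$ and let $\varepsilon\to0$. This gives $\mathrm{WP}(c/\kappa^2,0)$, so statements 2 and 3 follow from Proposition 1.3.1. Each of them implies statement 4.

Suppose now that statement 1 fails. If $\Delta(t)=0$ at some $t\in(0,1)$, then $\alpha_n(B_\theta)\ge t(1-t)$ for all $n$. Otherwise, by reflection, we may assume that the slope condition fails at $0$. Then, for every $\varepsilon\in(0,1/8)$, the set $\{t<\varepsilon:\Delta'(t)<\varepsilon\}$ has positive measure. We claim that there is a set $E\subset(0,\varepsilon)$ with
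$$|E|>0,\qquad \mu_B(E\times E)\ge(1-\varepsilon)|E|.$$

If $\{t<\varepsilon:|\Delta'(t)|<\varepsilon\}$ has positive measure, take this set for $E$. The diagonal part in Proposition 1.1.1 gives the claim.

Otherwise, $\{t<\varepsilon:\Delta'(t)<0\}$ has positive measure. Let $E$ consist of both endpoints of all components $(u,v)$ of $\{\Delta>s\}$ with $v<\varepsilon$, where $s$ runs over a Borel set of regular levels of full measure. By the area formula, $E$ contains almost all of $\{t<\varepsilon:\Delta'(t)<0\}$, so $|E|>0$. Each point of $E$ is an endpoint of only one component, and the other endpoint also belongs to $E$. Proposition 1.1.1 gives $\mu_B(E\times E)=|E|$, which proves the claim.

Since $d\le2\varepsilon$ on $E\times E$, formula (1.3) gives $\mu_{B_\theta}(E\times E)\ge(1-3\varepsilon)|E|$. As $|E|\le\varepsilon$, the correlation of $1_E(X_0)$ and $1_E(X_1)$ is at least $1-4\varepsilon$. By Proposition 1.3.2,
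$$\alpha_{2n}(B_\theta)\ge|E|(1-|E|)(1-4\varepsilon)^{2n}.$$
Since $\varepsilon$ is arbitrarily small, statement 4 fails. ∎

### 4.9 Proof of Theorem 2.2.3

Apply Proposition 1.4.2 with $w(t)=\kappa t^{a-1}$ and a small $b$. It gives $\mathrm{WP}(Ls^{-(2a-2)},s)$ for some $L$ and all small $s$. The upper bound follows from Proposition 1.3.1.

On the open set $\{|u-v|>\Delta(u)+\Delta(v)\}$ we have $G=\min(u,v)$, and hence $G_\theta=\min(u,v)$. This set misses the diagonal, so it has no mass under $\mu_{G_\theta}$.

Consider a point with $u<\varepsilon$, $u\le v$ and $v-u\le\Delta(u)+\Delta(v)$. Then $v-\Delta(v)\le2\varepsilon$. The function $t-\Delta(t)$ is nondecreasing, and it exceeds $2\varepsilon$ at $t=3\varepsilon$ when $\varepsilon$ is small. So $v\le3\varepsilon$, and $v-u=O(\varepsilon^a)$. The same holds with $u$ and $v$ exchanged.

For $f(t)=(1-t/\varepsilon)_+$, it follows that
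$$\mathcal E_{G_\theta}(f)\le c\,\varepsilon^{2a-1},\qquad \operatorname{Var}f=\frac\varepsilon3-\frac{\varepsilon^2}4.$$
Take $\varepsilon=(3cn)^{-1/(2a-2)}$ in Proposition 1.3.2. This gives $\alpha_n(G_\theta)\ge\varepsilon/6-\varepsilon^2/4$ for large $n$, which is the required lower bound. ∎

## References

1. C. Andrieu, A. Lee, S. Power, A. Q. Wang (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 3592–3618.
2. B. K. Beare (2010). Copulas and temporal dependence. *Econometrica* 78, 395–410.
3. B. K. Beare (2012). Archimedean copulas and temporal dependence. *Econometric Theory* 28, 1165–1185.
4. R. C. Bradley (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2, 107–144.
5. X. Chen, W. B. Wu, Y. Yi (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* 37, 4214–4253.
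6. W. F. Darsow, B. Nguyen, E. T. Olsen (1992). Copulas and Markov processes. *Illinois J. Math.* 36, 600–642.
7. A. Dolati, M. Úbeda-Flores (2009). Constructing copulas by means of pairs of order statistics. *Kybernetika* 45, 992–1002.
8. G. A. Fredricks, R. B. Nelsen (1997). Copulas constructed from diagonal sections. In *Distributions with Given Marginals and Moment Problems*, Kluwer, 129–136.
9. G. A. Fredricks, R. B. Nelsen (2002). The Bertino family of copulas. In *Distributions with Given Marginals and Statistical Modelling*, Kluwer, 81–91.
10. L. Hua, H. Joe (2011). Tail order and intermediate tail dependence of multivariate copulas. *J. Multivariate Anal.* 102, 1454–1471.
11. I. A. Ibragimov (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.
12. J. Komorník, M. Komorníková, J. Kalická (2017). Dependence measures for perturbations of copulas. *Fuzzy Sets and Systems* 324, 100–116.
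13. G. F. Lawler, A. D. Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309, 557–580.
14. M. Longla (2014). On dependence structure of copula-based Markov chains. *ESAIM Probab. Stat.* 18, 570–583.
15. M. Longla (2015). On mixtures of copulas and mixing coefficients. *J. Multivariate Anal.* 139, 259–265.
16. M. Longla, F. Djongreba Ndikwa, M. Muia Nthiani, P. Takam Soh (2021a). Perturbations of copulas and mixing properties. arXiv:2101.04573.
17. M. Longla, M. Muia Nthiani, F. Djongreba Ndikwa (2021b). Dependence and mixing for perturbations of copula-based Markov chains. arXiv:2106.05766.
18. M. Longla, M. Peligrad (2012). Some aspects of modeling dependence in copula-based Markov chains. *J. Multivariate Anal.* 111, 234–240.
19. R. Mesiar, M. Komorníková, J. Komorník (2015). Perturbation of bivariate copulas. *Fuzzy Sets and Systems* 268, 127–140.
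20. M. Röckner, F.-Y. Wang (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 564–603.
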